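\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\obar}{\bar{O}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
\large\bf SHARP LIMITS FOR CAUCHY-LIKE AND PELLET-LIKE RESULTS\\
FROM THE SQUARED COMPANION MATRIX
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Melman localized the zeros of a polynomial by applying block diagonal similarity transformations to the square of its companion matrix. We determine how much this can gain over the theorems of Cauchy and Pellet on any single polynomial. With $2\times2$ blocks, no choice of similarity or norm lowers the Cauchy radius by a factor larger than $\kappa=3.3829\ldots$, the real root of $x^3=3x^2+x+1$, and Melman's own bounds come arbitrarily close to this factor. When his discs separate two zeros from the others, the same sharp constant applies to the factor containing the others. When they isolate one zero, a Pellet-type inequality holds with the sharp constant $3$. For the $k$th power with $k\times k$ blocks, the largest gain of the norm bounds over the Cauchy radius is of order $k$.
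\vskip 0.15cm
{\bf Key words:} companion matrix, matrix polynomial, Cauchy radius, Pellet, Gershgorin
\vskip 0.15cm
{\bf AMS(MOS) subject classification:} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}

Let $p(z)=z^n+a_1z^{n-1}+\dots+a_n$ have complex coefficients. We number them from the top, with $a_0=1$ and $a_j=0$ for $j<0$ and $j>n$. Our benchmarks are the following two classical theorems.

\begin{theorem}
{\bf (Cauchy)} (\cite[Section 27]{Marden})
If $p(z)\ne z^n$, then its zeros lie in $|z|\le r(p)$, where the Cauchy radius $r(p)$ is the positive solution of $\sum_{j\ge1}|a_j|x^{-j}=1$.
\end{theorem}

\begin{theorem}
{\bf (Pellet)} (\cite[Section 28]{Marden})
If $x>0$ and
\begin{equation}\label{pellet}
\sum_{j\ne\nu}|a_j|x^{-j}<|a_\nu|x^{-\nu},
\end{equation}
then $p$ has exactly $\nu$ zeros in $|z|>x$ and none on $|z|=x$.
\end{theorem}

We set $r(z^n)=0$, and we call (\ref{pellet}) \emph{Pellet's inequality of index $\nu$ at $x$}.

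In \cite{M13}, Melman treated the square of the companion matrix $C(p)$ as the block companion matrix of a $2\times2$ matrix polynomial, and remarked that higher powers could be used too. In \cite{M15} he added a similarity that triangularizes or diagonalizes the last diagonal block. This yields three discs containing the squares of the zeros. In his experiments, they nearly always gave a smaller bound than $r(p)$, and they often isolated one or two zeros when Pellet's theorem could not.

The method leaves much to be chosen: the similarity, which could even vary from block to block, the norm, and the inclusion theorem. We ask how much the best choices can gain on the most favorable polynomial. It is not clear that the answer is finite. The similarity may be arbitrarily ill-conditioned. Moreover, the determinant of the matrix polynomial is the Graeffe transform of $p$, and for $p(z)=(z+1)^n$ Cauchy's theorem applied to that determinant gains the unbounded factor $(2^{1/n}-1)^{-1/2}$. We obtain the following answers, all independent of the degree.

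\begin{itemize}
\item Let $R$ be a bound on the zeros that remains valid when each $2\times2$ coefficient block is multiplied by a scalar of modulus at most one, as those of \cite{M15} do. Then
\[
|a_1|\le2R,\qquad |a_2|\le3R^2,\qquad |a_j|\le4R^j\quad(j\ge3).
\]
Hence $r(p)<\kappa R$, where $\kappa=3.3829\ldots$ is the real root of $x^3=3x^2+x+1$. All these constants are sharp already for the bounds of \cite{M15}.
\item If the three discs isolate one zero and bound the others by $R$, then $\sum_{j\ge2}|a_j|R^{-j}<1+3|a_1|/R$, and $3$ is sharp. If they separate two zeros from the disc $|z|\le R$, then the factor of $p$ with the other zeros has Cauchy radius below $\kappa R$, and $\kappa$ is sharp. If the separated zeros have modulus at least $12R$ in the first case, or $34R$ in the second, then Pellet's theorem separates them as well.
\item For the $k$th power with $k\times k$ blocks and an arbitrary norm, the largest gain over $r(p)$ lies between $k/\ln2-1/2$ and $\pi k/(2\ln2)+O(1)$. The gap beyond which the corresponding separation test implies Pellet's inequality is of order $k^2$.
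\end{itemize}
The thresholds $12$ and $34$ are not claimed to be optimal, and for general $k$ we determine the orders but not the constants.

The closest earlier results that we know concern other companion matrices. De Ter\'an, Dopico and P\'erez \cite{DDP} showed that the $1$- and $\infty$-norms of Fiedler matrices improve on those of $C(p)$ by at most a factor of two. Vander Meulen and Vanderwoerd \cite{VV} extended this to intercyclic companion matrices. Van der Sluis \cite{vdS} found the least worst-case overestimation of bounds that use only the numbers $|a_j|$, and Batra \cite{Batra} gave an explicit bound that nearly attains it. None of these results applies to the bounds of \cite{M15}, which profit from cancellation among products of coefficients. Gaps that guarantee Pellet's inequality were derived in \cite{BSSY}, but without our hypotheses they grow with the degree.

Section 2 contains the notation, a normal form for the blocks, and a family of examples. Upper bounds on the zeros are treated in Section 3, the separation of zeros in Section 4, and higher powers in Section 5. Section 6 gives some numerical values.

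\section{Preliminaries}

We write $\obar(a;r)$ for the closed disc with center $a$ and radius $r$, $\rho(X)$ for the spectral radius of $X$, and $p^\#(z)=\sum_ja_jz^j$. Let $k\ge2$. Multiplying $p$ by a power of $z$ changes none of the $a_j$, so we assume that $n=km$.

The matrix $C(p)$ represents multiplication by $z$ modulo $p$ in the basis $1,z,\dots,z^{n-1}$. Therefore
\[
C^k(p)=\begin{pmatrix}0&&&-A_m\\ I&&&-A_{m-1}\\ &\ddots&&\vdots\\ &&I&-A_1\end{pmatrix}
\]
with $k\times k$ blocks. This is the block companion matrix of
\[
P(w)=Iw^m+A_1w^{m-1}+\dots+A_m,
\]
whose eigenvalues are thus the $k$th powers of the zeros of $p$.

We identify $\C^k$ with the polynomials in $z$ of degree less than $k$, and a vector polynomial $\sum_jw^jy_j$ with the scalar polynomial $\sum_jz^{kj}y_j(z)$. Multiplication by $p$ then has the matrix
\[
M(w)=\sum_{j=0}^mM_jw^{m-j},\qquad M_j=(a_{kj+l-i})_{i,l=0}^{k-1},
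\]
where $M_0$ is unit upper triangular. For $v\in\C^k$, both $P(w)v$ and $M(w)M_0^{-1}v$ are multiples of $p$ that differ from $z^nv(z)$ by terms of degree less than $n$. They must coincide, so
\begin{equation}\label{PM}
P(w)=M(w)M_0^{-1},\qquad A_j=M_jM_0^{-1}.
\end{equation}
Replacing $p(z)$ by $\lambda^{-n}p(\lambda z)$, with $\lambda\in\C\setminus\{0\}$, replaces $A_j$ by $\lambda^{-kj}A_j$, up to a diagonal similarity that does not depend on $j$. We refer to this as \emph{scaling}.

\begin{definition}
A number $R>0$ is a \emph{block bound} for $p$ if, for all complex $\theta_j$ with $|\theta_j|\le1$, the eigenvalues of $Iw^m+\sum_{j=1}^m\theta_jA_jw^{m-j}$ lie in $|w|\le R^k$.
\end{definition}

This follows the idea behind minimal Gershgorin sets \cite{Varga} and the absolute bounds of \cite{vdS}. Block bounds arise in two ways. First, let $Q$ be block diagonal with arbitrary nonsingular $k\times k$ blocks. The factors $\theta_j$ do not increase the modulus of any entry of $Q^{-1}C^k(p)Q$. Hence $R$ is a block bound if $R^k\ge\rho(|Q^{-1}C^k(p)Q|)$, the modulus being taken entrywise. This includes the Gershgorin bounds by rows and by columns. Secondly, $R$ is a block bound if, in some norm on $\C^k$,
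\begin{equation}\label{normC}
\sum_{j=1}^mR^{-kj}\|A_jv\|\le\|v\|\qquad(v\in\C^k),
\end{equation}
because $v=-\sum_j\theta_jw^{-j}A_jv$ with $|w|>R^k$ then forces $v=0$. This includes the matrix version of Cauchy's theorem \cite{HT,M13} in every induced norm.

The corresponding test for separating zeros is the block Gershgorin condition
\begin{equation}\label{normG}
\sum_{j=2}^mR^{k(1-j)}\|A_jv\|<\|(wI+A_1)v\|\qquad(v\ne0,\ |w|=R^k).
\end{equation}
It makes $w^{m-1}(wI+A_1)+t\sum_{j\ge2}A_jw^{m-j}$ nonsingular on $|w|=R^k$ for $0\le t\le1$. By continuity in $t$, it follows that $p=uh$, where $u$ and $h$ are monic, the zeros of $h$ lie in $|z|<R$, those of $u$ lie in $|z|>R$, and $\deg u$ is the number of eigenvalues of $A_1$ in $|w|>R^k$. We call $h$ the \emph{inner factor}.

\begin{lemma}\label{twist}
If $R$ is a block bound and $|\theta_j|\le1$, then $\rho\bigl(\sum_j\theta_jR^{-kj}A_j\bigr)\le1$.
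\end{lemma}
\begin{proof}
Suppose the sum has an eigenvalue $\mu$ with $|\mu|>1$. Put $t=|\mu|^{1/m}$ and $\theta_j'=-\theta_jt^j/\mu$. Then $|\theta_j'|\le1$, and $I+\sum_j\theta_j'A_jw^{-j}$ is singular at $w=tR^k>R^k$, a contradiction.
\end{proof}

\emph{From here until the end of Section 4, $k=2$.} We recall the discs of \cite{M15}. Let $T_j=S^{-1}A_jS$, where $S$ is nonsingular and $-T_1=\bigl(\begin{smallmatrix}\alpha&\gamma\\0&\beta\end{smallmatrix}\bigr)$. For $x>0$ and $Q=\diag(x^mS,\dots,xS)$, the Gershgorin column discs of $Q^{-1}C^2(p)Q$ are
\[
O_1=\obar(0;x),\qquad O_2=\obar(\alpha;\sigma_1),\qquad O_3=\obar(\beta;\sigma_2),
\]
where, with $e_1,e_2$ the standard basis vectors,
\[
\sigma_1=\sum_{j\ge2}\|T_je_1\|_1x^{1-j},\qquad
\sigma_2=|\gamma|+\sum_{j\ge2}\|T_je_2\|_1x^{1-j}.
\]
These are the discs in parts (b) of \cite[Theorems 3.1 and 4.1]{M15}. Parts (a) use $S\diag(\sqrt x,1)$ in place of $S$. In \cite[Theorem 4.2]{M15}, $\gamma=0$ and both radii are replaced by $\sum_{j\ge2}\|T_j\|x^{1-j}$. Here we take the norm to be induced by an absolute vector norm, such as the Euclidean norm used in \cite{M15}. We call these the \emph{three versions} of the discs. In each, the \emph{Cauchy-like bound} is $R=\sqrt x$, for the least $x$ such that $O_2\cup O_3\subseteq O_1$. It satisfies (\ref{normC}) with the $1$-norm, or the absolute norm, taken in the new basis, so it is a block bound.

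Our arguments use a different basis. With $b=a_1/2$ and $N=\bigl(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\bigr)$ we have $M_0=N^2$, and (\ref{PM}) gives
\begin{equation}\label{Bj}
B_j:=N^{-1}A_jN=N^{-1}\begin{pmatrix}a_{2j}&a_{2j+1}\\a_{2j-1}&a_{2j}\end{pmatrix}N^{-1}
=\begin{pmatrix}d_j&c_j\\a_{2j-1}&d_j\end{pmatrix},
\end{equation}
where $d_j=a_{2j}-ba_{2j-1}$ and $c_j=a_{2j+1}-2ba_{2j}+b^2a_{2j-1}$. Equivalently,
\begin{equation}\label{rec}
a_{2j}=ba_{2j-1}+d_j,\qquad a_{2j+1}=b^2a_{2j-1}+2bd_j+c_j\qquad(1\le j\le m).
\end{equation}
Every linear combination of the $B_j$ has the form $X=\bigl(\begin{smallmatrix}d&c\\s&d\end{smallmatrix}\bigr)$, with eigenvalues $d\pm\sqrt{cs}$. By the parallelogram law,
\begin{equation}\label{par}
|d|^2+|cs|\le\rho(X)^2.
\end{equation}

The next lemma supplies most of our examples. It shows that the discs can be made to overlook a factor $(1+bz)/(1-bz)$ of $p^\#$.

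\begin{lemma}\label{family}
Fix $0<b<1$ and $g(w)=1+g_1w+g_2w^2$. For $m\ge3$, let $\varepsilon=b^m$, and let $p_m$ be the monic polynomial of degree $2m$ for which $p_m^\#$ is the Taylor polynomial of order $2m$ of
\[
F_m(z)=\frac{(1+bz)g(z^2)+2b\varepsilon^2z^3}{1-bz}.
\]
Then the following holds as $m\to\infty$.
\newline{\bf (a)} $p_m^\#(z)\to g(z^2)(1+bz)/(1-bz)$, locally uniformly in $|z|<1/b$.
\newline{\bf (b)} The block $A_1$ is diagonalized by a matrix $S$ with columns of unit Euclidean length. For this $S$ and any fixed $x\ge1$, in all three versions, the centers of $O_2$ and $O_3$ tend to $-g_1$ and their radii tend to $|g_2|/x$.
\end{lemma}
\begin{proof}
The $j$th Taylor coefficient of $F_m$ is $O(b^j)$, uniformly in $m$, which gives (a).

We have $a_1=2b$, in agreement with the notation of (\ref{Bj}). The even part of $(1-bz)F_m$ is $g(z^2)$, so $d_j=g_j$, where $g_j=0$ for $j>2$. The odd part of $(1-bz)^2F_m$ is $2b\varepsilon^2z^3$, so $c_1=2b\varepsilon^2$ and $c_j=0$ for $1<j<m$. Because of the truncation, $-c_m$ is the coefficient of $z^{2m+1}$ in $F_m$, which is $O(\varepsilon^2)$. With $D=\diag(\varepsilon,1)$,
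\[
D^{-1}B_jD=\begin{pmatrix}g_j&c_j/\varepsilon\\ \varepsilon a_{2j-1}&g_j\end{pmatrix},
\qquad\text{so that}\qquad
\sum_{j=1}^m\|D^{-1}B_jD-g_jI\|=O(\varepsilon).
\]
For $j=1$ both off-diagonal entries equal $2b\varepsilon$. Hence $A_1$ is diagonalized by $ND\bigl(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\bigr)$, whose columns are $(b\pm\varepsilon,1)^T$. The ratio of their lengths tends to one, so after normalizing them we still have $\sum_j\|T_j-g_jI\|=O(\varepsilon)$. This proves (b).
\end{proof}

\section{Cauchy-like results}

\begin{theorem}\label{main}
Let $p$ be monic of degree $2m\ge2$, and let $R$ be a block bound for $p$ with $k=2$. Then the following holds.
\newline{\bf (a)} $|a_1|\le2R$, $|a_2|\le3R^2$, and $|a_j|\le4R^j$ for $j\ge3$.
\newline{\bf (b)} $r(p)<\kappa R$, where $\kappa$ is the real root of $x^3=3x^2+x+1$.
\end{theorem}
\begin{proof}
{\bf (a)} Suppose first that $|a_1|>2R$. Scaling with $\lambda=a_1/2$, we may assume that $b=1$ and $R<1$. We show by induction that $\operatorname{Re}a_{2j-1}>0$ for $1\le j\le m+1$. This holds for $a_1=2$. Assume it for $j\le J$, where $J\le m$, and write
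\[
B_1+\dots+B_J=\begin{pmatrix}d&c\\s&d\end{pmatrix}.
\]
By Lemma \ref{twist}, with $\theta_j=R^{2j-2}$ for $j\le J$ and $\theta_j=0$ otherwise, this matrix has spectral radius at most $R^2<1$. The induction hypothesis gives $|s|\ge\operatorname{Re}s\ge2$. By (\ref{par}), $|d|<1$ and $|c|\le(1-|d|^2)/2\le1-|d|$. Summing (\ref{rec}) gives $a_{2J+1}=2+2d+c$, and
\[
|2d+c|\le1+|d|<2.
\]
Thus $\operatorname{Re}a_{2J+1}>0$, which completes the induction. But $a_{2m+1}=0$. This contradiction proves that $|a_1|\le2R$.

Now scale so that $R=1$. Then $|b|\le1$, and $|d_j|\le1$ by Lemma \ref{twist} and (\ref{par}). In particular, $|a_2|=|2b^2+d_1|\le3$.

Let $2\le J\le m$. If $|a_{2J-1}|\le2$, then $|a_{2J}|\le3$ by (\ref{rec}), and both coefficients satisfy the claim. Assume therefore that $a:=a_{2J-1}$ has $|a|>2$, and put
\[
X=\sum_{j=1}^{J-1}b^{2(J-1-j)}B_j=\begin{pmatrix}d&c\\s&d\end{pmatrix}.
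\]
Iterating (\ref{rec}) gives $a=2b^{2J-1}+2bd+c$. For $|t|=1$, Lemma \ref{twist} gives $\rho(X+tB_J)\le1$. Since $|s+ta|=|\bar a+t\bar s|$, inequality (\ref{par}) becomes
\begin{equation}\label{circle}
|d+td_J|^2+\bigl|(c+tc_J)(\bar a+t\bar s)\bigr|\le1\qquad(|t|=1).
\end{equation}
One consequence is $|d|+|d_J|\le1$. Also, the left-hand side of (\ref{circle}) is subharmonic in $t$, so the inequality holds at $t=0$, i.e., $|d|^2+|c||a|\le1$. As before, $|c|\le1-|d|$. We conclude that
\[
|a_{2J-1}|\le2+2|d|+|c|\le3+|d|\le4,\qquad
|a_{2J}|\le|a_{2J-1}|+|d_J|\le3+|d|+|d_J|\le4.
\]

{\bf (b)} The series
\begin{equation}\label{major}
1+2t+3t^2+4t^3+4t^4+\dots=\frac{(1+t)(1+t^2)}{1-t}
\end{equation}
equals $2$ when $t^3+t^2+3t=1$, i.e., at $t=1/\kappa$. Only finitely many $a_j$ are nonzero, so (a) gives $\sum_{j\ge1}|a_j|(\kappa R)^{-j}<1$.
\end{proof}

The proof uses the fact that the sequence of coefficients ends, and this is essential. For the power series $(1+bz)/(1-bz)$, all $c_j$ and $d_j$ vanish, so every combination of the blocks is nilpotent, however large $b$ is.

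We now show that the limits in Theorem \ref{main} are approached by the bounds of \cite{M15}, with $S$ chosen as in the experiments there.

\begin{theorem}\label{sharp}
For every $\delta>0$ and every sufficiently large even $n$, there is a monic $p$ of degree $n$ with the following property. The block $A_1$ is diagonalized by a matrix $S$ with columns of unit length, and each of the three Cauchy-like bounds $R$ obtained from $S$ satisfies
\[
r(p)>(\kappa-\delta)R.
\]
Moreover, for no $j$ can the constant in Theorem \ref{main}(a) be replaced by a smaller one that is independent of the degree.
\end{theorem}
\begin{proof}
Take $g(w)=1+w$ in Lemma \ref{family}. For any fixed $x>1$ we have $O_2\cup O_3\subseteq O_1$ when $m$ is large. Since also $R^2\ge|\alpha|\to1$, each of the three bounds tends to $1$. The coefficients satisfy
\[
a_1=2b,\qquad a_2=1+2b^2,\qquad a_j\to2(1+b^2)b^{j-2}\quad(j\ge3).
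\]
As $b\to1$, these values tend to $2$, $3$ and $4$, which proves the last assertion. If $0<y<\kappa$, then some partial sum of (\ref{major}) exceeds $2$ at $t=1/y$. Hence $r(p_m)>y$ when $b$ is close enough to $1$ and $m$ is large.
\end{proof}

\section{Pellet-like results}

We pass from a factorization of $p$ to Pellet's inequality by a standard majorant estimate.

\begin{lemma}\label{toPellet}
Let $p(z)=h(z)\prod_{i=1}^\nu(z-\lambda_i)$ with $\lambda_i\ne0$, and let $h^\#(z)=\sum_jh_jz^j$. Pellet's inequality of index $\nu$ holds at $x$ if
\[
\Bigl(\sum_{j\ge0}|h_j|x^{-j}\Bigr)\prod_{i=1}^\nu\Bigl(1+\frac{x}{|\lambda_i|}\Bigr)<2.
\]
\end{lemma}
\begin{proof}
The Laurent polynomial $\sum_jL_jz^j=h^\#(1/z)\prod_i(1-z/\lambda_i)$ is a constant multiple of $z^{\nu-n}p(z)$. When the product is expanded, the terms other than $1$ have moduli with sum less than one on $|z|=x$. Therefore $\sum_{j\ne0}|L_j|x^j<1-|L_0-1|\le|L_0|$.
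\end{proof}

We begin with the isolation of one zero. Whenever \cite[Theorem 4.1 (a2), (b2)]{M15} or \cite[Theorem 4.2 (b)]{M15} applies, the hypothesis of the next theorem holds, with $R$ the resulting bound on the remaining zeros.

\begin{theorem}\label{one}
Let $p$ be monic of even degree. Suppose that, for some $S$, some $x$, and one of the three versions, $O_2$ and $O_3$ are disjoint and $\obar(0;R^2)$ contains $O_1$ and at least one of $O_2,O_3$. Then the following holds.
\newline{\bf (a)} The coefficients satisfy
\[
\sum_{j\ge3,\ j\ \mathrm{odd}}\frac{|a_j|}{R^j}<\frac{|a_1|}{R}
\qquad\text{and}\qquad
\sum_{j\ge2}\frac{|a_j|}{R^j}<1+3\,\frac{|a_1|}{R}.
\]
{\bf (b)} If $p$ has a zero of modulus at least $12R$, then Pellet's inequality of index $1$ holds at $4R$.
\newline{\bf (c)} The constant $3$ in (a) cannot be lowered, even for $n=4$ and with $O_3$ disjoint from $O_1\cup O_2$.
\end{theorem}
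\begin{proof}
{\bf (a)} Let $|\theta_j|\le1$. Since $R^2\ge x$, the eigenvalues of $-T_1-\sum_{j\ge2}\theta_jR^{2-2j}T_j$ lie in $O_2\cup O_3$. This follows from Gershgorin's theorem in the first two versions, and from the Bauer--Fike theorem in the third. By continuity in the $\theta_j$, each disc contains one of them. After scaling to $R=1$, we obtain the only property that we need:
\begin{quote}
if $\theta_1=1$ and $|\theta_j|\le1$, then $\sum_j\theta_jA_j$ has two distinct eigenvalues, and one of them, say $\mu$, satisfies $|\mu|\le1$.
\end{quote}
Put
\[
s=\sum_{j=1}^m\theta_ja_{2j-1},\qquad e=\sum_{j=1}^m\theta_ja_{2j},\qquad s'=\sum_{j=1}^m\theta_ja_{2j+1}.
\]
By (\ref{Bj}), the two eigenvalues would coincide if $s$ were zero. So $s\ne0$ for all $\theta_2,\dots,\theta_m$, which is the first inequality. Equivalently, $\Omega:=\sum_{j\ \mathrm{odd}}|a_j|<2|a_1|$.

By (\ref{PM}), the matrix $\sum_{j\ge1}\theta_jM_j-\mu M_0$ is singular, i.e.,
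\[
(e-\mu)^2=s\,(s'-\mu a_1).
\]
Both factors on the right have modulus at most $\Omega$, so $|e|\le1+\Omega$. Choosing the $\theta_j$ so that the terms of $e$ have the same argument, we find
\begin{equation}\label{even}
\sum_{j\ge1}|a_{2j}|\le1+\Omega<1+2|a_1|.
\end{equation}
Adding the first inequality gives the second.

{\bf (b)} Keep $R=1$. By the first inequality in (a) and by (\ref{even}), for $y\ge1$,
\[
\sum_{j\ge2}|a_j|y^{1-j}\le\frac{1+2|a_1|}{y}+\frac{|a_1|}{y^2}.
\]
If a zero has modulus $y\ge12$, then $y\le|a_1|(1+1/y)^2+1/y$. This gives $|a_1|\ge y(y-1)/(y+1)>10$, and therefore
\[
4+\sum_{j\ge2}|a_j|4^{1-j}\le\frac{17}{4}+\frac{9}{16}|a_1|<|a_1|.
\]

{\bf (c)} For $0<t<1$ and $\lambda>1$, let
\[
p(z)=(z+\lambda)(z+1)(z^2+t)=z^4+(\lambda+1)z^3+(\lambda+t)z^2+t(\lambda+1)z+t\lambda.
\]
By (\ref{PM}), $P(w)=(w+t)(wI-W)$, where $W$ is the squared companion matrix of $(z+\lambda)(z+1)$. Choose $S$ with $S^{-1}WS=\diag(1,\lambda^2)$, and take $x=1$. In the first two versions,
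\[
O_2=\obar(1-t;t)\subseteq O_1,\qquad O_3=\obar(\lambda^2-t;t\lambda^2).
\]
For large $\lambda$, the disc $O_3$ is disjoint from $O_1$, and we can take $R=1$. As $\lambda\to\infty$, the ratio $(a_2+a_3+a_4-1)/a_1$ tends to $1+2t$, which can be arbitrarily close to $3$.
\end{proof}

For two zeros there is no such bound in terms of $|a_2|$, because $a_2$ can vanish. Take $b^2>1/2$ and $g(w)=1-2b^2w$ in Lemma \ref{family}. Then $a_2=0$, so Pellet's inequality of index $2$ fails at every $x$. Yet for $x=1$ and large $m$, the discs $O_2$ and $O_3$ are disjoint from $O_1$.

The limitation appears in the inner factor instead. If $O_1$ is disjoint from $O_2\cup O_3$, then $|\alpha|$ and $|\beta|$ exceed the respective radii by more than $x$. With $R=\sqrt x$ and the norm taken in the new basis, this implies
\begin{equation}\label{normP}
R^2\|v\|+\sum_{j\ge2}R^{2-2j}\|A_jv\|<\|A_1v\|\qquad(v\ne0).
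\end{equation}
The matrix version of Pellet's inequality \cite{BNS,M13}, with $A_1$ as the dominant coefficient, also implies (\ref{normP}). In turn, (\ref{normP}) implies (\ref{normG}), with both eigenvalues of $A_1$ outside the circle.

\begin{theorem}\label{two}
Let $p$ be monic of degree $2m\ge4$, let (\ref{normP}) hold in some norm, and let $h$ be the inner factor, which has degree $2m-2$. Then the following holds.
\newline{\bf (a)} $R$ is a block bound for $h$. In particular, $r(h)<\kappa R$.
\newline{\bf (b)} If the other two zeros have modulus at least $34R$, then Pellet's inequality of index $2$ holds for $p$ at $6R$.
\newline{\bf (c)} The constant $\kappa$ in (a) cannot be lowered, even when $O_1$, with $x=R^2$, is disjoint from $O_2\cup O_3$ in all three versions.
\end{theorem}
\begin{proof}
{\bf (a)} Scale so that $R=1$, write $p=uh$, and mark the matrices belonging to $u$ and $h$ with superscripts. We have $M(w)=M^h(w)M^u(w)$ and $M_0=M_0^hM_0^u$. By (\ref{PM}),
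\[
P(w)=P^h(w)\,M_0^hP^u(w)(M_0^h)^{-1}=P^h(w)(wI-W),
\]
where $W$ is similar to $C^2(u)$. Its eigenvalues lie outside the unit circle, so $W^{-i}\to0$ as $i\to\infty$. Let $H_j$ be the blocks of $h$, with $H_m=0$. Then $A_1=H_1-W$ and $A_j=H_j-H_{j-1}W$ for $2\le j\le m$. Define $\varphi(v)=\|v\|-\sum_{j\ge1}\|H_jv\|$. The triangle inequality and (\ref{normP}) give
\[
\varphi(Wv)\ge\|A_1v\|-\|H_1v\|-\sum_{j=2}^m\bigl(\|A_jv\|+\|H_jv\|\bigr)\ge\varphi(v).
\]
Hence $\varphi(v)\ge\varphi(W^{-i}v)\to0$. Thus $h$ satisfies (\ref{normC}), and Theorem \ref{main} applies to it.

{\bf (b)} By Theorem \ref{main}(a) and (\ref{major}), $\sum_j|h_j|6^{-j}\le259/180$. Lemma \ref{toPellet} applies because
\[
\frac{259}{180}\Bigl(1+\frac{6}{34}\Bigr)^2=\frac{5180}{2601}<2.
\]

{\bf (c)} Take $g(w)=(1+w)(1+4w)$ in Lemma \ref{family}, and fix $1<R<2$. Since $R^2+4/R^2<5$, the disc $O_1$ with $x=R^2$ is disjoint from $O_2\cup O_3$ for large $m$. The only zeros of $\lim p_m^\#$ in $|z|\le1/R$ are $\pm i/2$. By Hurwitz's theorem, $u^\#\to1+4z^2$, so the coefficients of $h^\#$ tend to those of $(1+bz)(1+z^2)/(1-bz)$. As in the proof of Theorem \ref{sharp}, $r(h)$ exceeds any given $y<\kappa$ when $b$ is close to $1$ and $m$ is large. Since $R$ can be arbitrarily close to $1$, the claim follows.
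\end{proof}

\section{Higher powers}

For general $k$, we replace the normal form (\ref{Bj}) by estimates for the coefficients of a logarithm. If $f(z)=\sum_jf_jz^j=\exp\sum_{j\ge1}\eta_jz^j$ near the origin, then
\begin{equation}\label{exp}
\sum_{j\ge0}|f_j|t^j\le\exp\sum_{j\ge1}|\eta_j|t^j\qquad(t\ge0).
\end{equation}
We also need the following consequence of the Riesz representation \cite[Chapters 3 and 4]{HK}. A subharmonic function $U\not\equiv-\infty$ on $\C$ with $U(\zeta)\le K\log^+|\zeta|+O(1)$ is a constant plus $\int\log(|\zeta-\xi|/\max\{1,|\xi|\})\,d\mu(\xi)$, where $\mu$ is a positive measure of mass at most $K$. Expanding the logarithm shows that, on every circle centered at the origin, its Fourier coefficients satisfy
\begin{equation}\label{fourier}
|\widehat U(j)|\le\frac{K}{2|j|}\qquad(j\ne0).
\end{equation}

\begin{theorem}\label{powerC}
Let $\kappa_k$ be the supremum of $r(p)/R$ over all monic $p$ of degree divisible by $k$ and all $R$ that satisfy (\ref{normC}) in some norm on $\C^k$. Then $\kappa_2=\kappa$, and there is an absolute constant $c$ such that, for all $k\ge2$,
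\[
\frac{k}{\ln2}-\frac12<\kappa_k\le\frac{\pi}{2}\cdot\frac{k}{\ln2}+c.
\]
\end{theorem}
\begin{proof}
Theorems \ref{main} and \ref{sharp} give $\kappa_2=\kappa$. For $p(z)=z^{n-k}(z+1)^k$, we have $\rho(A_1)=1$ and $A_j=0$ for $j\ge2$. Every $R>1$ then satisfies (\ref{normC}) in some norm, whereas $r(p)=(2^{1/k}-1)^{-1}>k/\ln2-1/2$.

For the upper bound, scale so that $R=1$. Then $\log p^\#(z)=\sum_{j\ge1}\eta_jz^j$ in $|z|<1$. For $\zeta\in\C$, consider the vector $\ell_\zeta=(z^k-\zeta^k)/(z-\zeta)\in\C^k$. The matrix $M(\zeta^k)$ represents multiplication by $p$ modulo $z^k-\zeta^k$, so $M(\zeta^k)\ell_\zeta=p(\zeta)\ell_\zeta$. Let $y=2^{1/k}$, $|\zeta|=y$, $G=\zeta^{-n}P(\zeta^k)$, and $\omega=e^{2\pi i/k}$. By (\ref{PM}),
\begin{equation}\label{eig}
GM_0\,\ell_{\omega^l\zeta}=p^\#(\omega^{-l}/\zeta)\,\ell_{\omega^l\zeta}\qquad(0\le l<k).
\end{equation}
By (\ref{normC}), $\|G-I\|\le1/2$, so $G$ and $G^{-1}$ have norm at most $2$.

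Fix $1\le s<k$. Let $[v_1,\dots,v_s]$ be the maximum of $|\det(\phi_i(v_l))|$ over linear functionals $\phi_1,\dots,\phi_s$ of norm at most one. Applying $G$ to all the vectors changes this quantity by a factor between $2^{-s}$ and $2^s$. Define
\[
U(\zeta)=\log\bigl(|\zeta|^{-s(s-1)/2}\,[\ell_\zeta,\ell_{\omega\zeta},\dots,\ell_{\omega^{s-1}\zeta}]\bigr),
\]
and define $V$ in the same way from the vectors $M_0\ell_{\omega^l\zeta}$. Both are finite for $\zeta\ne0$, since the vectors are then independent.

The coordinates of $\ell_\zeta$ are $\zeta^{k-1},\dots,\zeta,1$. By the Cauchy--Binet formula, each determinant in these definitions is $\zeta^{s(s-1)/2}$ times a polynomial of degree at most $s(k-s)$, with coefficients bounded uniformly in the functionals. Therefore $U$ and $V$ extend to subharmonic functions on $\C$, and they satisfy (\ref{fourier}) with $K=s(k-s)$.

On $|\zeta|=y$, equation (\ref{eig}) gives
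\[
\Bigl|\sum_{l=0}^{s-1}\log|p^\#(\omega^{-l}/\zeta)|+U(\zeta)-V(\zeta)\Bigr|\le s\ln2.
\]
Taking the Fourier coefficient of index $-j$, we obtain
\[
|\eta_j|\,y^{-j}\Bigl|\sum_{l=0}^{s-1}\omega^{-lj}\Bigr|\le\frac{2s(k-s)}{j}+2s\ln2\le2s(k-s+1).
\]
The choice $s=1$ gives $|\eta_j|\le2ky^j$ for all $j$. For $j=1$ we choose $s=\lfloor k/2\rfloor$ instead. The sum then has modulus $\sin(\pi s/k)/\sin(\pi/k)\ge(k/\pi)\cos(\pi/(2k))$, and the right-hand side is at most $(k+1)^2/2$. Hence $|\eta_1|\le\pi k/2+O(1)$.

It follows that $\sum_j|\eta_j|t^j\le(\pi k/2+c')t$ for $0\le t\le1/k$, with an absolute constant $c'>0$. By (\ref{exp}), $\sum_{j\ge0}|a_j|t^j\le2$ at $t=\ln2/(\pi k/2+c')$, so $r(p)\le1/t$.
\end{proof}

Our last theorem concerns the test (\ref{normG}), which allows any number of eigenvalues of $A_1$ to lie outside the circle. The use of the Poisson kernel in its proof is the argument of Beauzamy and Enflo for polynomials with concentration at low degrees (see \cite{Beauzamy}).

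\begin{theorem}\label{powerP}
{\bf (a)} Let $k\ge2$, let $p$ be monic of degree divisible by $k$, and let (\ref{normG}) hold in some norm. If the $\nu$ zeros of $p$ in $|z|>R$ all have modulus at least $111k^2R$, then Pellet's inequality of index $\nu$ holds at $37kR$.
\newline{\bf (b)} The order $k^2$ cannot be lowered. Let $k\ge3$, $\nu=\lfloor k/2\rfloor$, $\lambda=\nu(k-\nu)$, and
\[
p(z)=z^{n-k}(z-1)^{k-\nu}(z+\lambda)^\nu.
\]
Then (\ref{normG}) holds for every $1<R<\lambda$, but Pellet's inequality of index $\nu$ fails at every $x>0$.
\end{theorem}
\begin{proof}
{\bf (a)} Scale so that $R=1$. Among the vectors with $\|v\|=1$, choose one for which $L=\|v\|_1$ is largest. By (\ref{normG}) at $w=1$, the matrix $I+A_1$ is invertible, and $v_0=(I+A_1)^{-1}v$ satisfies
\[
\sum_{j\ge2}\|A_jv_0\|_1\le L\sum_{j\ge2}\|A_jv_0\|<L\le\|v_0\|_1+\|A_1v_0\|_1.
\]
By (\ref{PM}), $P(w)v_0$ is a scalar polynomial $pq$ with $\deg q<k$. Let $Y(z)$ be $z^{n+k-1}p(1/z)q(1/z)$, normalized so that the moduli of its coefficients have sum one. By the last display, the first $2k$ of them contribute more than $1/2$. Cauchy's estimates then give a point $z_0$ with $|z_0|=1/2$ and $|Y(z_0)|\ge2^{-2k-1}$. On the unit circle, $\log|Y|\le0$ and the Poisson kernel at $z_0$ is at least $1/3$. By subharmonicity,
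\[
\frac1{2\pi}\int_0^{2\pi}\bigl|\log|Y(e^{it})|\bigr|\,dt\le-3\log|Y(z_0)|\le3(2k+1)\ln2.
\]
Let $h$ be the inner factor, and write $\log h^\#(z)=\sum_j\eta_jz^j$, which is valid in the closed unit disc. Since $\nu\le k$, the quotient $Y/h^\#$ is a polynomial of degree at most $2k-1$. Applying (\ref{fourier}) to the logarithm of its modulus, we get
\[
|\eta_j|\le6(2k+1)\ln2+2k-1\le12k.
\]
By (\ref{exp}), $\sum_j|h_j|(37k)^{-j}\le\exp(12k/(37k-1))\le e^{1/3}$. The product in Lemma \ref{toPellet} is at most $(1+1/(3k))^k\le e^{1/3}$. Since $e^{2/3}<2$, the lemma applies.

{\bf (b)} Here $A_j=0$ for $j\ge2$, and the eigenvalues of $A_1$ have moduli $1$ and $\lambda^k$, so (\ref{normG}) holds. Suppose that Pellet's inequality of index $\nu$ holds at $x$. Then $1<x<\lambda$, and
\[
\lambda^{-\nu}z^{\nu-n}p(z)=(1-1/z)^{k-\nu}(1+z/\lambda)^\nu
\]
maps $|z|=x$ into a closed disc that excludes the origin. A continuous argument of this function therefore varies by less than $\pi$ on the circle. However, the sum of the principal arguments of the $k$ factors is such an argument. It takes opposite values at $\pm ix$, and its value at $ix$ is
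\[
(k-\nu)\arctan\frac1x+\nu\arctan\frac x\lambda\ge\frac\pi4\Bigl(\frac{k-\nu}{x}+\frac{\nu x}{\lambda}\Bigr)\ge\frac\pi2.
\]
This is a contradiction.
\end{proof}

\section{Numerical comparisons}

The polynomials in the proof of Theorem \ref{sharp} have positive coefficients. By Lemma \ref{family}, their gain $r(p_m)/R$ therefore tends, for fixed $b$, to the positive root of $x^3=3bx^2+x+b$. Some values of this root are listed below.
\begin{center}
\begin{tabular}{c|cccc}
$b$&$0.5$&$0.9$&$0.99$&$\to1$\\ \hline
limiting gain&$2.09$&$3.11$&$3.36$&$3.38$
\end{tabular}
\end{center}
On the four random sets in \cite[Table 1]{M15}, the average overestimation of the Cauchy radius is roughly $1.1$ to $1.4$ times that of the best Cauchy-like bound. These bounds can thus gain considerably more than those experiments show. By Theorem \ref{main}, no other choice of $2\times2$ similarities or of the norm increases their largest gain.

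\end{document}
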